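# Exact Solvability of Stochastic Dynamic Programming with Generalized Discounting: The Piecewise Rational Case

Claude

*Autonomous unpublished manuscript*

We consider finite Markov decision processes with rational data, in which rewards are aggregated along each trajectory by a discount function $\delta$ and the expected aggregate is maximized. Persistently optimal policies are known to exist. We determine whether they can be computed, for every strictly increasing discount function that is piecewise rational with rational coefficients and breakpoints. If $\delta$ is linear, or is convex or concave and piecewise linear with slopes in $\{1/2,1/3,\dots\}$, an algorithm finds a persistently optimal policy with finite memory. For every other $\delta$ in the class, no algorithm finds even an optimal first action. If $\delta$ is nonlinear and piecewise linear with a slope outside $\{1/2,1/3,\dots\}$, there is a single finite model none of whose optimal policies is computable.

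*Key words:* stochastic dynamic programming; nonlinear discounting; persistently optimal policies; undecidability; finite memory

*MSC2020 subject classification:* Primary: 90C40; secondary: 90C39, 03D35

## 1. Introduction

A finite Markov decision process with a constant discount factor can be solved exactly by policy iteration or linear programming. Constant discounting, however, cannot treat gains differently from losses, or large amounts differently from small ones. Building on Koopmans [12], Jaśkiewicz, Matkowski and Nowak [10] therefore evaluate a stream of rewards by

$$U=u_0+\delta(u_1+\delta(u_2+\cdots)), \tag{1}$$

where $\delta$ may be nonlinear, and maximize the expectation of $U$. They obtain a persistently optimal policy, that is, one which is optimal after every history, from an infinite system of Bellman equations.

Their theorem leaves open whether this system can be solved. Stationary optimal policies exist when transitions are deterministic [11]. They also exist for the criterion of Bäuerle et al. [3], in which expectation and discounting alternate. Neither result applies to the expectation of (1).

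We answer the question for all strictly increasing discount functions given by finitely many rational formulas, with rational coefficients and breakpoints. Call such a function *exceptional* if it is linear, or if it is convex or concave and piecewise linear with all slopes in $\{1/2,1/3,\dots\}$. For finite models with rational data we prove the following.

- If $\delta$ is exceptional, one can compute the value and a persistently optimal policy with finite memory (Theorem 1).
- If $\delta$ is not exceptional, no algorithm finds an optimal first action. This holds even with suitably fixed states, actions and rewards (Theorem 2).
- If $\delta$ is nonlinear and piecewise linear with a slope outside $\{1/2,1/3,\dots\}$, some finite model has no computable optimal policy (Theorem 3).

The last case includes the basic example of [10], with distinct rational discount factors for gains and losses, as soon as either factor exceeds $1/2$.

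The negative results have two ingredients. The first is that Bellman iterations can simulate a counter machine. This idea is due to Balaji et al. [2], who used it to prove that finite horizon problems with a horizon written in binary are EXPTIME-complete. On its own it says nothing about an infinite horizon, where there is no terminal date from which to start the simulation.

The second ingredient, which is our main contribution, is that nonlinear discounting creates such a date. Past rewards determine the present attitude to risk, and this attitude has components that fade at different rates. A suitable past makes a slowly fading component extremely small. It then overtakes a faster one at an arbitrarily late date, and the preference between two fixed lotteries is reversed. We call this a *clock*, and show that every nonexceptional $\delta$ in our class has one.

Undecidability is known for partially observed models [13] and for nonrectangular robust models [18]. For several fully observed problems with accumulated weights, Piribauer and Baier [16] prove hardness relative to the open Positivity problem. They remark that they know of no natural undecidable problem for finite models with one weight function and one objective. On the positive side, Bertrand et al. [4] optimize piecewise constant utilities of a linearly discounted sum exactly, when the discount factor is the reciprocal of an integer. Haskell [9] studies state reduction for history-dependent preferences over a finite horizon.

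Sections 2 and 3 contain the tools and the model. The theorems are proved in §4 and illustrated in §5. Clocks are constructed in §6, which uses no computability theory.

## 2. Preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and $t^+=\max\{t,0\}$, and we use the $\ell^1$ norm $\|\cdot\|$ on $\mathbb R^d$. A function on $\mathbb R^d$ is *polyhedral* if it is built from the coordinates by finitely many additions, multiplications by rational numbers, and maxima. A map is polyhedral if its components are. Such maps are Lipschitz and positively homogeneous. Minima, positive parts and $\|\cdot\|$ are polyhedral.

**Lemma 1.** *A polyhedral function can be effectively written as $\max_l\lambda_l^+-\max_l\lambda_l^-$, with finitely many rational linear forms $\lambda_l^\pm$. The number of forms depends only on the shape of the defining expression and the signs of its scalars.*

*Proof.* Use induction on the expression. A sum of two maxima of linear forms is again such a maximum, and
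$$\max\{A-B,\,A'-B'\}=\max\{A+B',\,A'+B\}-(B+B').\qquad\square$$

Fix disjoint recursively enumerable sets $B_0,B_1\subset\mathbb N$ that are *recursively inseparable*: no computable function $\mathbb N\to\{0,1\}$ equals $0$ on $B_0$ and $1$ on $B_1$; see Rogers [17].

**Lemma 2.** *There exist a polyhedral map $G\colon\mathbb R^d\to\mathbb R^d$, distinct unit coordinate vectors $e,e'$, and coordinate functionals $H_0,H_1$ vanishing at $e'$, with the following properties. Put $e_n=e+ne'$.*

(a) *$G(te')=te'$ for $t\ge0$.*

(b) *If $n\in B_i$, then $H_i(G^k(e_n))=1$ for all large $k$. If $n\notin B_i$, then $H_i(G^k(e_n))=0$ for all $k\geq 0$.*

*Proof.* Counter machines compute all partial recursive functions (Minsky [15]). So there is one which, started with $n$ in its first counter, reaches halting label $i$ exactly when $n\in B_i$. Use a coordinate $\xi_l$ for each label and a coordinate $\zeta_j$ for each counter. The new value of a label coordinate is the total amount sent to it under the following rules.

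An instruction "$l$: increase counter $j$ and go to $l'$" sends $\xi_l$ to $l'$ and adds $\xi_l$ to $\zeta_j$. An instruction "$l$: if counter $j$ is zero go to $l'$, otherwise decrease it and go to $l''$" sends $(\xi_l-\zeta_j)^+$ to $l'$, sends $\min\{\xi_l,\zeta_j\}$ to $l''$, and subtracts the latter amount from $\zeta_j$. A halting label sends its coordinate to itself.

This map performs one machine step whenever $\xi$ is the indicator of a label and the $\zeta_j$ are nonnegative integers. Let $e$, $e'$, $H_0$, $H_1$ correspond to the initial label, the first counter and the two halting labels. Both assertions follow. $\square$

In §6 we use two classical facts from complex analysis.

- *Koenigs' theorem* [14, §8]. If $g$ is holomorphic near $z_0$, $g(z_0)=z_0$ and $g'(z_0)=\beta\in(0,1)$, there is a unique holomorphic germ $\varphi$ with $\varphi(z_0)=0$, $\varphi'(z_0)=1$ and $\varphi\circ g=\beta\varphi$.
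- *Koebe's growth theorem* [7, Chapter 2]. If $\Psi$ is holomorphic and injective on $|z-z_0|<\eta$, then $|\Psi(z)-\Psi(z_0)|\le2\eta|\Psi'(z_0)|$ for $|z-z_0|\le\eta/2$.

## 3. The dynamic programming model

A *finite model* consists of:

(i) a finite state space $X$;

(ii) nonempty finite action sets $A(x)$, $x\in X$;

(iii) rational rewards $u(x,a)$;

(iv) rational transition probabilities $q(y\mid x,a)$.

Policies may be randomized and history dependent. The discount function $\delta\colon\mathbb R\to\mathbb R$ is fixed and satisfies the following conditions.

**(A1)** $|\delta(z)-\delta(z')|\le\gamma(|z-z'|)$ for all $z,z'$, where $\gamma\colon[0,\infty)\to[0,\infty)$ is continuous and increasing, and $\gamma(t)<t$ for $t>0$.

**(A2)** $\delta$ is strictly increasing, $\delta(0)=0$, and $\delta(z)\to-\infty$ as $z\to-\infty$.

**(A3)** Finitely many rational breakpoints divide $\mathbb R$ into intervals, called *pieces*, on each of which $\delta$ is a rational function with rational coefficients.

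The first two are the assumptions of [10], with monotonicity understood strictly.

A *word* is a finite sequence of rational numbers, its *letters*. The set of words with letters in $D$, including the empty word $\varnothing$, is $D^*$. Concatenation is written as a product. For $w=u_0\cdots u_{n-1}$ put
$$f_u(z)=u+\delta(z),\qquad \Phi_w=f_{u_0}\circ\cdots\circ f_{u_{n-1}}.$$
After a history with rewards $w$, a continuation of utility $U$ gives total utility $\Phi_w(U)$. The optimal expected utility after such a history, if it ends in state $x$, is
$$V(w,x)=\sup_\pi E_x^\pi\,\Phi_w(U).$$
We use this definition for every word. In a finite model $U$ is bounded [10, Lemma 3]. Since $\Phi_w$ is 1-Lipschitz, the differences $V(w,x)-V(w,x')$ are bounded uniformly in $w$. Conditioning on the first step gives
$$V(w,x)=\max_{a\in A(x)}Q(w,x,a),\qquad Q(w,x,a):=\sum_yq(y\mid x,a)\,V(w\,u(x,a),y). \tag{2}$$
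By the proof of [10, Theorem 2], a policy that selects a maximizer in (2) after every history is persistently optimal. An *optimal action at $x$* is a maximizer of $Q(\varnothing,x,\cdot)$.

A *test* is a function of words of the form
$$\sigma(w)=\sum_{j=1}^k\mu_j\Phi_w(t_j),\qquad \mu_j,t_j\in\mathbb Q,\quad\sum_j\mu_j=0.$$
We call the $t_j$ its *atoms*. The sign of a test tells which of two fixed lotteries is preferred after $w$. Rational linear combinations of tests are tests. If $c$ is a word, $w\mapsto\sigma(wc)$ is a test with atoms $\Phi_c(t_j)$. Changing the first letter of $w$ does not change $\sigma(w)$.

**Lemma 3.** *Let $c$ be a nonempty word, $\sigma=(\sigma_1,\dots,\sigma_k)$ a vector of tests, and $F\colon\mathbb R^d\times\mathbb R^k\to\mathbb R^d$ a polyhedral map. For all sufficiently small rational $\theta>0$ there is a finite model with states $x_j^\pm$, $1\le j\le d$, such that the bounded functions $Z_j(w)=V(w,x_j^+)-V(w,x_j^-)$ satisfy*
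$$Z(w)=\theta F(Z(wc),\sigma(wc))\quad\text{for all }w. \tag{3}$$
*The construction is effective. The number $\theta$ and the coefficients of the linear forms in Lemma 1 affect only $q$.*

*Proof.* Take an absorbing state with reward $0$. For every atom $t$ of the tests, take a state $\langle t\rangle$ that pays $t$ and leads to the absorbing state. Then $V(w,\langle t\rangle)=\Phi_w(t)$. Let $X_0$ consist of these states $\langle t\rangle$ and the states $x_j^\pm$.

Write $F_j=\max_l\lambda_{jl}^+-\max_l\lambda_{jl}^-$. Substituting the definitions of $Z$ and $\sigma$ gives
$$\lambda_{jl}^\pm(Z(w),\sigma(w))=\sum_{y\in X_0}m_{jl}^\pm(y)V(w,y),\qquad\sum_{y\in X_0}m_{jl}^\pm(y)=0,$$
with rational coefficients independent of $w$.

At $x_j^\pm$ provide one action for each $l$. It pays the letters of $c$ in order, using auxiliary states with a single action, and arrives at $y\in X_0$ with probability $|X_0|^{-1}+\theta m_{jl}^\pm(y)$. For small $\theta$ these are probabilities. By (2),
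$$V(w,x_j^\pm)=\frac1{|X_0|}\sum_{y\in X_0}V(wc,y)+\theta\max_l\lambda_{jl}^\pm(Z(wc),\sigma(wc)).$$
Subtraction yields (3). $\square$

**Lemma 4.** *Let $x^\pm$ be states of a finite model and put $Y(w)=V(w,x^+)-V(w,x^-)$. Let $D\subset\mathbb Q$ be finite and $\ell\in\mathbb Q$. One can adjoin finitely many states, including a state $x_*$ with $A(x_*)=\{0,1\}$, so that*
$$Q(w,x_*,0)-Q(w,x_*,1)=\sum_{v\in D^*}(|D|+1)^{-|v|-1}\,Y(w\ell v)\quad\text{for all }w. \tag{4}$$

*Proof.* Adjoin states $(t,\pm)$ for $t\in D$. Let $\mu^\pm$ be the uniform distribution on $\{x^\pm\}\cup\{(t,\pm):t\in D\}$. The state $(t,\pm)$ pays $t$ and moves according to $\mu^\pm$. Both actions at $x_*$ pay $\ell$. Action $0$ moves according to $\mu^+$, and action $1$ according to $\mu^-$. Iterate (2) and subtract. The remainder tends to zero because value differences are bounded. $\square$

## 4. Main results

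Assumptions (A1)–(A3) are in force throughout this section.

**Definition 1.** The function $\delta$ is *exceptional* if it is linear, or if it is piecewise linear, is convex or concave, and has all its slopes in $\{1/2,1/3,\dots\}$.

### 4.1. Exceptional discount functions

A policy has *finite memory* if its action is a function of the current state and of the state of a finite automaton that reads the past rewards.

**Theorem 1.** *Let $\delta$ be exceptional. In every finite model the values $V(\varnothing,x)$ are rational, and there is a persistently optimal policy with finite memory. An algorithm computes the values and such a policy.*

*Proof.* The linear case is classical, so let $\delta$ be nonlinear. For $r\in(0,1]$, put $\psi_r(t)=\max\{t,rt\}$ if $\delta$ is convex, and $\psi_r(t)=\min\{t,rt\}$ if it is concave. In this proof all letters are rewards of the given model.

*Step 1: reduction to one parameter.* Choose a lattice $\Lambda=M^{-1}\mathbb Z$, $M\in\mathbb N$, containing all rewards, all corners $b$ of $\delta$, and all values $\delta(b)$. The slopes of $\delta^{-1}$ are integers, so $\delta^{-1}(\Lambda)\subset\Lambda$.

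Let $I=[-R,R]$ with $R=1+2\max|u|$. Every $f_u$ is $\frac12$-Lipschitz and maps $I$ into itself, and $U\in I$. Choose $T\in\mathbb N$ with $2^{1-T}R<1/M$. For each word $v$ of length $T$, fix $g(v)\in\Lambda$ with
$$\Phi_v(I)\subset[g(v)-1/M,\ g(v)+1/M].$$

Given such a word $v$ and a reward $u$, write $vu=u'v'$, where $u'$ is a letter. Put
$$h=f_{u'}(g(v'))-g(v).$$
Let $\beta$ be the larger one-sided slope of $\delta$ at $g(v')$, and let $\rho\beta$ be the smaller one.

All corners of $z\mapsto\psi_r(f_{u'}(z)-g(v))$ lie in $\Lambda$. Within distance $1/M$ of $g(v')$, this function is therefore determined by its value and one-sided slopes at $g(v')$. Consequently,
$$\psi_r(\Phi_{vu}(z)-g(v))=\psi_r(h)+s\,\psi_{r'}(\Phi_{v'}(z)-g(v')),\qquad z\in I, \tag{5}$$
where
$$(s,r')=\begin{cases}(\beta,\ \rho r)&\text{if }h=0,\\ (\beta\psi_r'(h),\ \rho)&\text{if }h\ne0.\end{cases} \tag{6}$$
Here $\psi_r'(h)$ is $1$ or $r$, depending on the sign of $h$.

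Define $W(v,x,r)=\sup_\pi E_x^\pi\psi_r(\Phi_v(U)-g(v))$. This bounded function satisfies
$$W(v,x,r)=\max_{a\in A(x)}\Big\{\psi_r(h)+s\sum_yq(y\mid x,a)W(v',y,r')\Big\}, \tag{7}$$
where $h,s,v',r'$ are computed with $u=u(x,a)$. Since $s\le1/2$, the right-hand side defines a contraction.

Along a history, set $r=1$ at time $T$ and update it by (6). If the history has reward word $w$ with last $T$ letters $v$, induction using (5) gives
$$\Phi_w=C_0+C_1\psi_r(\Phi_v-g(v))\quad\text{on }I,$$
with rational $C_0$ and $C_1>0$. Hence (2) and (7) have the same maximizers. The parameter $r$ stays in the set $\Gamma$ of finite products of the ratios $\rho$, including $1$. For every $r_0>0$, the set $\Gamma\cap(r_0,1]$ is finite.

*Step 2: small values of $r$.* For an action with $h\ne0$, the expression in braces in (7) has the form $Q_0+rQ_1$. Its coefficients are determined by the numbers $W(v',y,\rho)$, and we now regard them as constants. For an action with $h=0$, put
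$$Q_0=\beta\sum_yq(y\mid x,a)W_0(v',y),\qquad Q_1=\beta\rho\sum_yq(y\mid x,a)W_1(v',y).$$
Here $W_0$ is defined as the solution of $W_0=\max_aQ_0$. Then $W_1$ is defined as the solution of $W_1=\max_aQ_1$, with the maximum restricted to the maximizers of $Q_0$. Both equations are contractions.

There are finitely many triples $(v,x,a)$. So for some rational $r_0\in(0,1)$, an action that maximizes $(Q_0,Q_1)$ lexicographically also maximizes $Q_0+rQ_1$ for all $r\le r_0$. Thus $W_0+rW_1$ solves (7) on $(0,r_0]$, with the terms for $h\neq0$ held fixed. That equation is still a contraction, so
$$W=W_0+rW_1\quad\text{for }0<r\le r_0.$$
In particular, for each $(v,x)$ a single action attains the maximum in (7) for all $r\le r_0$.

It therefore suffices to remember $v$, together with either the value $r\in\Gamma\cap(r_0,1]$ or the fact that $r\le r_0$. By (6), a finite automaton can update this information.

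*Step 3: computation.* On $\Gamma\cup(0,r_0]$, a set preserved by (6), the function $W$ is described by a finite table. Its entries are $W_0$, $W_1$, and the values for $r\in\Gamma\cap(r_0,1]$.

Fix maximizing actions as in Step 2. Then (7), read as an identity in $r$ on $(0,r_0]$, is a finite linear system for these entries with rational coefficients. Its solution is unique by contraction, and hence rational.

Now enumerate all rational $r_0$ and all rational tables, and check (7) for each. A check involves finitely many comparisons of rational numbers and of affine functions on $(0,r_0]$. Some table passes, and any table that passes describes $W$. Backward induction handles the first $T$ periods. $\square$

### 4.2. The remaining discount functions

**Definition 2.** A *clock* consists of a finite set $D\subset\mathbb Q$, a nonempty word $c$ and a test $\sigma$ with the following property. For arbitrarily large $N$ there is a nonempty $w\in D^*$ such that
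$$\sigma(wc^k)>0\quad(0\le k\le N),\qquad\sigma(wc^k)<0\quad(k>N). \tag{8}$$

Proposition 2 in §6 shows that every nonexceptional $\delta$ has a clock.

**Theorem 2.** *Let $\delta$ be nonexceptional. There exist $X$, $A(\cdot)$, $u$ as in (i)–(iii), and a state $x_*$ with two actions, such that no algorithm returns an optimal action at $x_*$ for every rational transition law $q$. In particular, it is undecidable whether a given action is optimal.*

*Proof.* Take a clock $(D,c,\sigma)$ and put
$$s(w)=\big(\min\{\sigma(w),-\sigma(wc)\}\big)^+.$$
Let $G$ be the map of Lemma 2 and let $K\geq1$ be a rational Lipschitz constant for it. Fix $n\in\mathbb N$. Lemma 3 gives a model, with $\theta K<1$, whose value differences $Z\in\mathbb R^d$ and $E,Y\in\mathbb R$ satisfy
$$\begin{aligned}
Z(w)&=\theta\big[G(Z(wc))+s(wc)e_n\big],\\
E(w)&=\theta\big[KE(wc)+\min\{\|G(Z(wc))\|,\ (n+1)s(wc)\}\big],\\
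Y(w)&=\theta\big[(H_0(Z(wc))-E(wc))^+-(H_1(Z(wc))-E(wc))^+\big].
\end{aligned} \tag{9}$$
The first equation starts the machine whenever $s>0$ and runs it backward in time. After a general history several runs may interfere. The purpose of $E$ is to bound the resulting error.

*Step 1: the output never has the wrong sign.* The cone $\mathcal C=\{tG^k(e_n):t\ge0,\ k\ge0\}$ is mapped into itself by $G$. Let $\Delta(w)$ be the distance from $Z(w)$ to $\mathcal C$.

Write $g=G(Z(wc))$ and $s=s(wc)$. The distance from $g+se_n$ to $\mathcal C$ is at most $\|g\|$, because $se_n\in\mathcal C$. It is also at most $K\Delta(wc)+(n+1)s$, because $\|e_n\|=n+1$. Therefore
$$\Delta(w)\le\theta\big[K\Delta(wc)+\min\{\|g\|,(n+1)s\}\big],$$
and so
$$\Delta(w)-E(w)\le\theta K\,[\Delta(wc)-E(wc)].$$
Both functions are bounded, so iteration gives $\Delta\le E$.

If $n\notin B_i$, then $H_i$ vanishes on $\mathcal C$, and hence $H_i(Z)\le\Delta\le E$. It follows that $Y\ge0$ on all words when $n\in B_0$, and $Y\le0$ on all words when $n\in B_1$.

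*Step 2: the output is somewhere nonzero.* Let $n\in B_i$. Choose $w$ as in (8), with $N\ge2$ so large that $H_i(G^{N-2}(e_n))=1$. Tests ignore the first letter, so we may assume that $w=0v$ with $v\in D^*$.

We have $s(wc^k)>0$ exactly for $k=N$. Boundedness and $\theta K<1$ give $Z(wc^k)=0$ for $k\ge N$. By homogeneity,
$$Z(wc)=\theta^{N-1}s(wc^N)\,G^{N-2}(e_n).$$
For each $k$, one of $s(wc^k)$ and $Z(wc^k)$ is zero. The minimum in (9) thus vanishes along this sequence, and $E(wc^k)=0$ for all $k$. Hence $Y(w)\ne0$.

*Step 3: conclusion.* Apply Lemma 4 to $Y$ with $\ell=0$. By (4) and the preceding steps, action $i$ is the unique optimal action at $x_*$ whenever $n\in B_i$.

The model is computable from $n$. Since $n$ enters (9) only through positive scalars, Lemmas 1 and 3 show that only $q$ depends on $n$. An algorithm returning an optimal action at $x_*$ would therefore separate $B_0$ from $B_1$. $\square$

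### 4.3. A model without computable optimal policies

Theorem 2 excludes one algorithm for all models. It leaves open whether each model has a computable optimal policy of its own. A policy is *computable* if an algorithm, given a history, approximates its action probabilities to any prescribed accuracy.

**Theorem 3.** *Let $\delta$ be nonlinear and piecewise linear, with a slope outside $\{1/2,1/3,\dots\}$. There is a finite model with a state $x_0$ such that no computable policy is optimal from $x_0$. In particular, no persistently optimal policy in this model is computable.*

*Proof.* We use Proposition 1 of §6. It provides rational numbers $y$, $\eta>0$, $o$, $\ell$, $\beta\in(0,1)$, distinct positive rationals $\alpha_\pm$, a finite set $D$, a letter $c\in D$, and a function $\varepsilon$ on $D^*$. For $w=o^m\ell v$ with $m\in\mathbb N$ and $v\in D^*$, the function $t\mapsto\Phi_w(y+\eta t)$ on $[-2,2]$ has slope $s_-$ to the left of $\varepsilon(v)$ and slope $s_+$ to the right, where
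$$s_\pm=\eta\beta^{|v|+1}\alpha_\pm^m.$$
Moreover, $\varepsilon(vc)=\varepsilon(v)/\beta$, and the values of $\varepsilon$ are dense in $[0,1]$. The position of the corner will supply the running time of the machine. The ratio of the slopes will supply its input $m$.

*Step 1: reading the slopes.* Put $\rho=\min\alpha_\pm/\max\alpha_\pm$ and $t_0=(1+\beta)/2$. Define the tests
$$\begin{gathered}
\sigma_-(w)=\Phi_w(y)-\Phi_w(y-\eta),\qquad\sigma_+(w)=\Phi_w(y+2\eta)-\Phi_w(y+\eta),\\
\chi(w)=\kappa\,[\Phi_w(y+\eta\beta)-2\Phi_w(y+\eta t_0)+\Phi_w(y+\eta)],
\end{gathered}$$
where $\kappa=4\operatorname{sgn}(\alpha_+-\alpha_-)/((1-\beta)(1-\rho))$. Let $\overline\sigma$ be the one of $\sigma_\pm$ that corresponds to the larger of $\alpha_\pm$, and let $\underline\sigma$ be the other. Both are always positive. For $w=o^m\ell v$,
$$\chi(w)=|\kappa|\,|s_+-s_-|\Big(\frac{1-\beta}2-|\varepsilon(v)-t_0|\Big)^+.$$
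Thus $\chi(w)=0$ unless $\varepsilon(v)\in(\beta,1)$. In that range $\sigma_\pm(w)=s_\pm$, so $\underline\sigma(w)=\rho^m\overline\sigma(w)$. Since $|s_+-s_-|\ge(1-\rho)\max s_\pm$, we also have
$$\chi(w)>\overline\sigma(w)\quad\text{if }|\varepsilon(v)-t_0|<(1-\beta)/4. \tag{10}$$

Define a vector in $\mathbb R^d\times\mathbb R^3$ by
$$J(w)=\big(0,\ \min\{\overline\sigma(w),\chi(w)\},\ \min\{\underline\sigma(w),\chi(w)\},\ (\chi(w)-\overline\sigma(w))^+\big).$$
For $w=o^m\ell v$, at most one of the numbers $\varepsilon(v)\beta^{-k}$ lies in $(\beta,1)$. Hence $J(wc^k)\ne0$ for at most one $k$. If the last coordinate of this vector is positive, the vector has the form $(0,t,t\rho^m,g)$ with $t,g>0$.

*Step 2: loading the input.* Define the polyhedral map
$$\widehat G(z,a,b,g)=\big(G(z)+(a-a')e+a'e',\ a',\ b/\rho,\ g\big),\qquad a'=\min\Big\{a,\frac{(a-b)^+}{1-\rho}\Big\}.$$
Iterate it from $(0,t,t\rho^m,g)$ with $t>0$. In each of the first $m$ steps $a'=t$. By Lemma 2(a), these steps lead to $(mte',t,t,g)$. The next step has $a'=0$ and produces the first component $te_m$. From then on the first component evolves by $G$. The last coordinate never changes.

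*Step 3: the model.* Apply Lemma 3, with $\theta$ so small that $\theta\widehat G$ is a contraction, to obtain value differences satisfying
$$\begin{aligned}
\widehat Z(w)&=\theta\big[\widehat G(\widehat Z(wc))+J(wc)\big],\\
Y(w)&=\theta\big[(\min\{H_0(z),g\})^+-(\min\{H_1(z),g\})^+\big],\quad\text{where }(z,a,b,g)=\widehat Z(wc).
\end{aligned}$$
Let $w=o^m\ell v$. By Step 1 and boundedness, $\widehat Z(wc)$ is either zero or equal to $\theta^{k-1}\widehat G^{k-2}(J(wc^k))$ for some $k\ge2$. If its last coordinate is zero, then $Y(w)=0$. Otherwise Step 2 applies. Therefore $Y(w)\ge0$ if $m\in B_0$, and $Y(w)\le0$ if $m\in B_1$.

The inequality is strict for some $v$. Indeed, take $k$ so large that loading and halting require at most $k-2$ steps. By density, choose $v$ with $|\varepsilon(v)\beta^{-k}-t_0|<(1-\beta)/4$, and apply (10) to $wc^k$.

Adjoin $x_*$ by Lemma 4. Finally, adjoin a state $x_0$ with one action, which pays $o$ and moves to $x_0$ or $x_*$ with equal probabilities.

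Under every policy, the history that reaches $x_*$ after exactly $m$ periods has probability $2^{-m}$. If $m\in B_i$, then (4) shows that $i$ is the unique maximizer of $Q(o^m,x_*,\cdot)$. An optimal policy must choose it with probability one, since otherwise switching to an optimal continuation after this history would increase the expected utility. Approximating the probability of action $0$ to within $1/3$ would thus separate $B_0$ from $B_1$. $\square$

**Remark 1.** The negative results concern exact optimality. In a finite model, one can find a rational interval $I\ni0$ that every $f_u$ maps into itself. The largest length of $\Phi_w(I)$ over reward words of length $n$ is computable, and it tends to zero by (A1). Backward induction therefore approximates values to any prescribed accuracy.

**Remark 2.** Lemmas 2 and 3 adapt the simulation of counter programs and the offset construction in Balaji et al. [2]. Step 2 of Theorem 1 is a version of the lexicographic argument of Feinberg and Shwartz [8] for weighted discounted criteria. The role of reciprocals of integers is familiar from linearly discounted sums [4, 5]. For nonlinear $\delta$ this arithmetic condition alone is insufficient: by Theorem 2, convexity or concavity is needed as well.

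**Remark 3.** Theorems 1 and 2 together cover all functions satisfying (A1)–(A3). We do not know whether the stronger conclusion of Theorem 3 holds for every nonexceptional function. We also make no undecidability claim about comparing the value with a given rational number.

## 5. Examples

**Example 1 (The sign effect).** Let $\delta(z)=\beta_1z$ for $z\ge0$ and $\delta(z)=\beta_2z$ for $z<0$, with rational $\beta_1,\beta_2\in(0,1)$. This function is convex or concave, so Theorems 1 and 3 give a complete alternative. If $\beta_1=\beta_2$, or if $1/\beta_1$ and $1/\beta_2$ are both integers, every finite model has a persistently optimal policy with finite memory. Otherwise some finite model has no computable optimal policy. The pair $(1/2,1/3)$ is of the first kind, while $(1/2,2/5)$ and $(0.9,0.95)$ are of the second.

**Example 2 (A smooth perturbation).** For rational $0<\kappa\le1/4$, let
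$$\delta(z)=\frac z2+\frac{\kappa z}{1+z^2}.$$
This function is analytic and $1/4\le\delta'\le3/4$, so Theorem 2 applies. An arbitrarily small smooth perturbation of constant discounting can therefore destroy exact solvability.

**Example 3 (Logarithmic discounting).** Let $\delta(z)=\log(1+z)$ for $z\ge0$ and $\delta(z)=z/2$ for $z<0$. Then (A1) and (A2) hold with $\gamma(t)=(t+\log(1+t))/2$, but (A3) fails. For $z>0$, the functions defined in (13) below are
$$\nu(z)=-\frac1z,\qquad\tau(z)=\frac1{2z(z+2)}.$$
Case 3 of Proposition 2 is a local argument, and it applies at $y=1$, where $\delta'(y)=1/2$. It uses rationality of the values of $\delta$ only to make letters and atoms rational. Hence the conclusion of Theorem 2 holds here too, with rewards in a fixed finite set of computable real numbers. The transition probabilities remain rational.

## 6. Existence of clocks

Assume (A1)–(A3). We first treat slopes that are not reciprocals of integers. The digit expansion in the next proof is a redundant form of numeration in a rational base; compare Akiyama et al. [1].

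**Proposition 1.** *Let $\delta$ be nonlinear and piecewise linear, with a slope $\beta$ such that $1/\beta\notin\mathbb N$. There exist rationals $y,b,o,\ell$ and $\eta>0$, distinct positive rationals $\alpha_\pm$, a finite set $D\subset\mathbb Q$, a letter $c\in D$, and a function $\varepsilon\colon D^*\to\mathbb Q$ with the following properties.*

(a) *$\varepsilon(vc)=\varepsilon(v)/\beta$, and the closure of $\varepsilon(D^*)$ contains $[0,1]$.*

(b) *For $m\in\mathbb N$, $v\in D^*$ and $|t|\le2$,*
$$\Phi_{o^m\ell v}(y+\eta t)=b+s_+(t-\varepsilon(v))^+-s_-(\varepsilon(v)-t)^+,\qquad s_\pm=\eta\beta^{|v|+1}\alpha_\pm^m. \tag{11}$$

*Proof.* Write $\beta=p/p'$ in lowest terms, so that $p\ge2$, and put $\lambda=1/\beta$. We claim that every $x\in p^{-k}\mathbb Z$ with $|x|\le p'\lambda^k$ has a representation
$$x=\sum_{j=0}^kd_j\lambda^j,\qquad d_j\in\mathbb Z,\quad|d_j|\le p+p'.$$
This is clear for $k=0$. For $k\ge1$, choose an integer $d_k$ with
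$$d_k(p')^k\equiv p^kx\pmod p,\qquad|x\lambda^{-k}-d_k|\le p.$$
Then $|d_k|\le p+p'$. The number $x-d_k\lambda^k$ lies in $p^{-(k-1)}\mathbb Z$ and has modulus at most $p\lambda^k=p'\lambda^{k-1}$. The claim follows by induction.

Let $y$ be a rational interior point of a piece with slope $\beta$. Let $b$ be a corner of $\delta$, with left slope $\alpha_-$ and right slope $\alpha_+$. Put $R=(p+p')/(1-\beta)>2$. Choose a rational $\eta>0$ so small that $\delta$ is affine within distance $R\eta$ of $y$ and has no other corner within distance $R\eta$ of $b$. Set
$$o=b-\delta(b),\qquad\ell=b-\delta(y),\qquad u_d=y-\delta(y)+\eta d.$$
Let $D=\{u_d:d\in\mathbb Z,\ |d|\le p+p'\}$ and $c=u_0$.

In the coordinate $z=y+\eta t$, the map $f_{u_d}$ is $t\mapsto d+\beta t$ on $[-R,R]$, and it preserves this interval. For $v=u_{d_k}\cdots u_{d_0}$ we obtain
$$\Phi_v(y+\eta t)=y+\eta\beta^{|v|}(t-\varepsilon(v)),\qquad\varepsilon(v):=-\lambda\sum_{j=0}^kd_j\lambda^j.$$
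Put $\varepsilon(\varnothing)=0$. Part (a) follows from the claim, because $p\geq2$.

For $|t|\le R\eta$ we have $f_\ell(y+t)=b+\beta t$ and $f_o(b+t)=b+\alpha_+t^+-\alpha_-(-t)^+$. This gives (b). $\square$

The next lemma turns two different rates of decay into a clock.

**Lemma 5.** *Let $c$ be a nonempty word, and let $w_1,w_2,\dots$ be nonempty words over one finite alphabet. Suppose that tests $\sigma',\sigma''$ satisfy*
$$\sigma'(w_ic^k)=C_i\big(a_ir_1^k+O(r_3^k)\big),\qquad\sigma''(w_ic^k)=C_i\big(b_ir_2^k+O(r_3^k)\big)$$
*uniformly in $i$ and $k\ge0$, where $C_i>0$ and $r_1>r_2>r_3>0$. If $a_i\ne0$, $a_i\to0$ and $b_i\to b\ne0$, then there is a clock.*

*Proof.* Passing to a subsequence and changing the signs of the tests, assume that $a_i>0$ and $b>0$. Put $R=r_1/r_2$ and define integers $N_i$ by $a_iR^{N_i}\in[1,R)$. Then $N_i\to\infty$, and we may assume that $a_iR^{N_i}\to a\in[1,R]$.

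Choose a rational $\kappa$ with $\kappa a<b<\kappa aR$, and let $\sigma=\sigma''-\kappa\sigma'$. Then
$$\frac{\sigma(w_ic^k)}{C_ir_2^k}=b_i-\kappa a_iR^k+O\big((r_3/r_2)^k\big).$$
There is $\epsilon>0$ such that, for all large $i$, the number $b_i-\kappa a_iR^k$ exceeds $\epsilon$ for $k\le N_i$ and is below $-\epsilon$ for $k>N_i$. Choose $k_0$ so that the error has modulus less than $\epsilon$ for $k\ge k_0$. For large $i$, the word $w_ic^{k_0}$ satisfies (8) with $N=N_i-k_0$. $\square$

For rational $z_0,\dots,z_k$, let $[z_0,\dots,z_k]$ denote the word with successive letters
$$z_0-\delta(z_k),\quad z_k-\delta(z_{k-1}),\quad\dots,\quad z_1-\delta(z_0).$$
Since the last letter acts first, the corresponding composition moves $z_0$ through $z_1,\dots,z_k$ and back to $z_0$. Points from a finite set produce letters from a finite alphabet. Call a point *regular* if it is interior to a piece and $0<\delta'<1$ there.

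**Lemma 6.** *Fix a rational $z_0$, one side of $z_0$, and a finite set $P$ of rational regular points. Let $c,w_1,w_2,\dots$ be words of the form $[z_0,z_1,\dots,z_k]$ with $k\ge0$ and $z_1,\dots,z_k\in P$. Suppose that the derivative $\beta$ of $\Phi_c$ at $z_0$, from the chosen side, lies in $(0,1)$.*

*Let $g$ and $\Psi_i$ be the holomorphic continuations of $\Phi_c$ and $\Phi_{w_i}$ from that side, and let $\varphi$ be the Koenigs function of $g$. Write*
$$\Psi_i(z)=z_0+\Psi_i'(z_0)\sum_{j\ge1}a_{ij}\varphi(z)^j.$$
*Then for every $j\ge1$ and $r>0$ there are a test $\sigma$ and a constant $\kappa\ne0$ such that, uniformly in $i$ and $k\ge0$,*
$$\sigma(w_ic^k)=\Psi_i'(z_0)\big(\kappa a_{ij}\beta^{jk}+O(r^k)\big).$$

*Proof.* Choose $\eta$ so that, on the complex disc of radius $\eta$ about each point of $P$, the local formula for $\delta$ is holomorphic and injective with $|\delta'|<1$. A step between points of $P$ maps one such disc into the next. The first step maps a fixed small disc about $z_0$ injectively into the disc about $z_1$.

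All the $\Psi_i$ are therefore holomorphic and injective on a common disc. Koebe's theorem and Cauchy's estimates give $|a_{ij}|\le K^j$, with $K$ independent of $i$ and $j$. They also show that the expansions hold on a common neighborhood of $z_0$.

Take a rational $t\ne z_0$ on the chosen side, so close to $z_0$ that $0<K|\varphi(t)|\le1/2$ and the expansions apply along its forward orbit under $g$. For $\sigma_0(w)=\Phi_w(t)-\Phi_w(z_0)$ we get
$$\sigma_0(w_ic^k)=\Psi_i'(z_0)\sum_{l\ge1}a_{il}\varphi(t)^l\beta^{lk}.$$
Choose $m\ge j$ with $\beta^{m+1}\le r$, and put
$$p(\xi)=\prod_{1\le l\le m,\ l\ne j}(\xi-\beta^l)=\sum_np_n\xi^n.$$
Since $\beta$ is rational, $\sigma(w)=\sum_np_n\sigma_0(wc^n)$ is a test. Its expansion is that of $\sigma_0$ with the $l$th term multiplied by $p(\beta^l)$. The terms with $l\le m$, $l\ne j$, vanish. Since $|p|\le1$ on $[0,1]$, the terms with $l>m$ have a sum of modulus at most $r^k$. Take $\kappa=\varphi(t)^jp(\beta^j)$. $\square$

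To control $a_{i2}$ and $a_{i3}$ we use the nonlinearity and the Schwarzian derivative,
$$\mathcal Nf=f''/f',\qquad\mathcal Sf=(\mathcal Nf)'-\tfrac12(\mathcal Nf)^2.$$
Note that $-\mathcal N\Phi_w$ is the absolute risk aversion after the rewards $w$. The chain rules are
$$\mathcal N(f\circ g)=((\mathcal Nf)\circ g)\,g'+\mathcal Ng,\qquad\mathcal S(f\circ g)=((\mathcal Sf)\circ g)\,(g')^2+\mathcal Sg.$$
Also, $\mathcal Sf$ vanishes identically exactly when $f$ is a Möbius map, that is, a nonconstant ratio of affine functions. In the notation of Lemma 6, the chain rules give
$$2a_{i2}=\mathcal N\Psi_i(z_0)-\mathcal N\varphi(z_0),\qquad6(a_{i3}-a_{i2}^2)=\mathcal S\Psi_i(z_0)-\mathcal S\varphi(z_0). \tag{12}$$

For regular $z$, define the increasing affine contractions
$$L_z(r)=\mathcal N\delta(z)+\delta'(z)r,\qquad M_z(r)=\mathcal S\delta(z)+\delta'(z)^2r.$$
Their fixed points are
$$\nu(z)=\frac{\mathcal N\delta(z)}{1-\delta'(z)},\qquad\tau(z)=\frac{\mathcal S\delta(z)}{1-\delta'(z)^2}. \tag{13}$$
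If $w=[z_0,\dots,z_k]$ and all these points are regular, then
$$\mathcal N\Phi_w(z_0)=L_{z_0}\cdots L_{z_k}(0),\qquad\mathcal S\Phi_w(z_0)=M_{z_0}\cdots M_{z_k}(0). \tag{14}$$

The next lemma shows that a finite alphabet suffices to tune the nonlinearity. Its proof is the standard covering argument for iterated contractions, which also underlies the blenders of Bonatti and Díaz [6].

**Lemma 7.** *Let $I$ be a nondegenerate compact interval of regular points, with rational endpoints, on which $\delta''$ and $\nu'$ do not vanish. There is a finite set $P\subset I\cap\mathbb Q$ with the following property. For every $r\in\nu(I)$ there exist $z_1,z_2,\ldots\in P$ such that*
$$r_k:=L_{z_1}\cdots L_{z_k}(0)\to r,\qquad r_k\ne r\ \text{ for infinitely many }k.$$

*Proof.* Put $J=\nu(I)$. For $z\in I$, the interval $L_z(J)$ is a neighborhood of $\nu(z)$ relative to $J$. If $z$ is interior to $I$, then $\nu(z)$ is also interior to $L_{z'}(J)$ for rational $z'$ close to $z$. The endpoints of $I$ are rational. By compactness, $J\subset\bigcup_{z\in P}L_z(J)$ for a finite set $P\subset I\cap\mathbb Q$.

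We can thus choose $z_1,z_2,\ldots\in P$ successively so that $r\in L_{z_1}\cdots L_{z_k}(J)$ for every $k$. Uniform contraction gives $r_k\to r$. Finally, $r_{k+1}\ne r_k$, because the maps $L_z$ are injective and $L_z(0)=\mathcal N\delta(z)\ne0$. $\square$

**Proposition 2.** *Every nonexceptional $\delta$ has a clock.*

*Proof.* There are two piecewise linear cases and two curved ones.

*Case 1: $\delta$ is nonlinear and piecewise linear, with a slope $\beta$ such that $1/\beta\notin\mathbb N$.* Use Proposition 1 with $m=1$, and define
$$\sigma(w)=\frac{2\alpha_-}{\alpha_+-\alpha_-}\big[\Phi_w(y+\eta)-2\Phi_w(y)+\Phi_w(y-\eta)\big]-\big[\Phi_w(y)-\Phi_w(y-\eta)\big].$$
If $\varepsilon(v)>0$, then (11) gives $\sigma(o\ell v)=s_-[2(1-\varepsilon(v))^+-1]$. This has the sign of $1/2-\varepsilon(v)$. Given $N$, choose $v$ with $\beta^{N+1}/2<\varepsilon(v)<\beta^N/2$. Then $w=o\ell v$ satisfies (8).

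*Case 2: $\delta$ is piecewise linear and neither convex nor concave.* There are corners $b_1,b_2$ at which the ratios of right slope to left slope are $\rho_1>1$ and $\rho_2<1$. Let $c=[b_2]$ and $w_i=[b_2,b_1,\dots,b_1]$, with $i$ copies of $b_1$. For a rational $\eta>0$ smaller than all distances between corners, put
$$\sigma_+(w)=\Phi_w(b_2+\eta)-\Phi_w(b_2),\qquad\sigma_-(w)=\Phi_w(b_2)-\Phi_w(b_2-\eta).$$
Each step maps the left and right $\eta$-neighborhoods of a corner affinely into those of the next corner. Hence
$$\sigma_+(w_ic^k)/\sigma_-(w_ic^k)=\rho_1^i\rho_2^{k+1}.$$
Let $\kappa$ be a prime dividing no numerator or denominator of $\rho_1,\rho_2$, and put $\sigma=\sigma_+-\kappa\sigma_-$. The sequence $k\mapsto\sigma(w_ic^k)$ never vanishes. For large $i$ it changes sign exactly once, from positive to negative, at an index that tends to infinity with $i$.

In the remaining cases $\delta$ has a nonaffine piece. All but finitely many points of this piece are regular. On it, $\nu$ is the logarithmic derivative of the nonconstant rational function $\delta'/(1-\delta')$. So $\nu$ has a pole in $\mathbb C$ and is nonconstant.

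If the piece is not Möbius, then $\tau$ is nonconstant too. To see this, suppose that $\mathcal S\delta=\tau\,(1-(\delta')^2)$ as rational functions, with $\tau$ constant. Then $\tau\ne0$. The left side has poles of order at most two. A finite pole of the formula for $\delta$ would give the right side a pole of order at least four. The formula is therefore a polynomial of degree at least two. But then, at infinity, the left side tends to zero while the right side is unbounded, a contradiction.

*Case 3: some piece is not Möbius.* Work in an open interval of regular points on which $\delta''$, $\nu'$ and $\tau'$ do not vanish. Fix a rational $y$ in it, and put $c=[y]$ and $\beta=\delta'(y)$. Applying the chain rules to $\varphi\circ\Phi_c=\beta\varphi$ gives
$$\mathcal N\varphi(y)=\nu(y),\qquad\mathcal S\varphi(y)=\tau(y).$$
We shall construct words whose nonlinearity approaches the first number while their Schwarzian derivative stays away from the second.

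For small $h$, the implicit function theorem defines $y_h$ near $y$ by
$$L_{y+h}(\nu(y_h))=\nu(y).$$
Since $L_z(r)=\nu(z)+\delta'(z)(r-\nu(z))$, differentiation at $h=0$ gives $dy_h/dh=-(1-\beta)/\beta$. In the same way,
$$\frac d{dh}M_{y+h}(\tau(y_h))\Big|_{h=0}=\tau'(y)\Big[1-\beta^2-\beta^2\frac{1-\beta}\beta\Big]=(1-\beta)\tau'(y)\ne0.$$
We can therefore fix a small rational $h\ne0$, and then a small interval $I$ around $y_h$ with rational endpoints, such that
$$\tau(y)\notin M_{y+h}(\tau(I)). \tag{15}$$

Apply Lemma 7 with $r=\nu(y_h)$, and let $w_i=[y,y+h,z_1,\dots,z_i]$. By (14),
$$\mathcal N\Phi_{w_i}(y)\to L_yL_{y+h}(\nu(y_h))=\nu(y),$$
and infinitely many terms differ from the limit.

The maps $M_z$, $z\in P$, are contractions that preserve the interval $\tau(I)$. Hence $M_{z_1}\cdots M_{z_i}(0)$ converges to a point of $\tau(I)$. Since $M_y$ is injective and fixes $\tau(y)$, (14) and (15) show that $\mathcal S\Phi_{w_i}(y)$ has a limit different from $\tau(y)$.

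By (12), along a subsequence we have $a_{i2}\ne0$ and $a_{i2}\to0$, while $a_{i3}$ has a nonzero limit. Apply Lemma 6 with $j=2$ and $j=3$, and then Lemma 5 with the rates $\beta^2>\beta^3>\beta^4$.

*Case 4: all pieces are Möbius, and some piece is not affine.* A nonaffine real Möbius map has a real pole, so $\delta$ is not given by a single formula. Let $b$ be a breakpoint with different formulas $\delta_-$ and $\delta_+$ on its two sides. Put
$$L^\pm(r)=\mathcal N\delta_\pm(b)+\delta_\pm'(b)r,\qquad 0<\delta_\pm'(b)\le1.$$
A Möbius map is determined by its value and first two derivatives at a point. Thus $L^+$ and $L^-$ are different affine maps, and they agree at no more than one point. In a nonaffine piece, choose $I$ as in Lemma 7 such that $L^+(r)\ne L^-(r)$ for all $r\in\nu(I)$. Fix a rational interior point $y$ of $I$.

Let $c=[b,y,\dots,y]$, with $m\ge1$ copies of $y$. On the two sides of $b$, the function $\Phi_c$ is given by Möbius maps with multipliers
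$$\beta_\pm=\delta_\pm'(b)\delta'(y)^m\in(0,1).$$
Their Koenigs functions $\varphi_\pm$ are Möbius as well. The numbers $n_\pm=\mathcal N\varphi_\pm(b)$ satisfy $n_\pm=L^\pm L_y^m(n_\pm)$. Put $r^\pm=L_y^m(n_\pm)$. Then $n_\pm=L^\pm(r^\pm)$ and
$$(1-\beta_\pm)(r^\pm-\nu(y))=\delta'(y)^m\big(L^\pm(\nu(y))-\nu(y)\big).$$
We may therefore fix $m$ so large that both $r^\pm$ lie in $\nu(I)$. They are distinct. Indeed, $r^+=r^-$ would imply $n_+=n_-$, so that $L^+$ and $L^-$ would agree at a point of $\nu(I)$.

Apply Lemma 7 with $r=r^-$, and let $w_i=[b,z_1,\dots,z_i]$. By (12), the coefficients of Lemma 6 on the two sides satisfy
$$a_{i2}^\pm=\tfrac12\delta_\pm'(b)(r_i-r^\pm).$$
Along a subsequence, $a_{i2}^-\ne0$ and $a_{i2}^-\to0$, while $a_{i2}^+$ has a nonzero limit.

The series $\sum_ja_{ij}^+\zeta^j$ represents a Möbius map with value $0$ and derivative $1$ at the origin. Hence $a_{ij}^+=(a_{i2}^+)^{j-1}$, which has a nonzero limit for every $j$. Choose $j$ with $\beta_+^j<\beta_-^2$. Apply Lemma 6 on the left with index $2$ and on the right with index $j$, taking the error rate $\beta_+^{j+1}$. The two one-sided derivatives of $\Phi_{w_i}$ at $b$ have a ratio independent of $i$, so Lemma 5 applies and yields a clock.

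The four cases cover all nonexceptional functions. $\square$

## References

[1] Akiyama S, Frougny C, Sakarovitch J (2008) Powers of rationals modulo 1 and rational base number systems. *Israel J. Math.* 168:53–91.

[2] Balaji N, Kiefer S, Novotný P, Pérez GA, Shirmohammadi M (2019) On the complexity of value iteration. *Proc. ICALP 2019*. arXiv:1807.04920.

[3] Bäuerle N, Jaśkiewicz A, Nowak AS (2021) Stochastic dynamic programming with non-linear discounting. *Appl. Math. Optim.* 84:2819–2848.

[4] Bertrand N, Ghorpade P, Rajasekaran S, Rubin S, Vardi M (2026) Categorizer automata for discounted-sum payoffs. arXiv:2608.26763.

[5] Boker U, Henzinger TA (2014) Exact and approximate determinization of discounted-sum automata. *Log. Methods Comput. Sci.* 10(1).

[6] Bonatti C, Díaz LJ (1996) Persistent nonhyperbolic transitive diffeomorphisms. *Ann. of Math.* 143(2):357–396.

[7] Duren PL (1983) *Univalent Functions* (Springer, New York).

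[8] Feinberg EA, Shwartz A (1994) Markov decision models with weighted discounted criteria. *Math. Oper. Res.* 19(1):152–168.

[9] Haskell WB (2026) History-dependent recursive preferences in Markov decision processes. arXiv:2607.16538.

[10] Jaśkiewicz A, Matkowski J, Nowak AS (2013) Persistently optimal policies in stochastic dynamic programming with generalized discounting. *Math. Oper. Res.* 38(1):108–121.

[11] Jaśkiewicz A, Matkowski J, Nowak AS (2014) On variable discounting in dynamic programming: Applications to resource extraction and other economic models. *Ann. Oper. Res.* 220:263–278.

[12] Koopmans TC (1960) Stationary ordinal utility and impatience. *Econometrica* 28(2):287–309.

[13] Madani O, Hanks S, Condon A (2003) On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147:5–34.

[14] Milnor J (2006) *Dynamics in One Complex Variable*, 3rd ed. (Princeton University Press, Princeton, NJ).

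[15] Minsky ML (1967) *Computation: Finite and Infinite Machines* (Prentice-Hall, Englewood Cliffs, NJ).

[16] Piribauer J, Baier C (2024) Positivity-hardness results on Markov decision processes. *TheoretiCS* 3. arXiv:2302.13675.

[17] Rogers H (1967) *Theory of Recursive Functions and Effective Computability* (McGraw-Hill, New York).

[18] The complete computational complexity of discounted robust Markov decision processes (2026). Preprint, arXiv:2612.22698.
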